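# Quasi-KL divergence: when the limit holds and when it fails

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quasi-KL (QKL) divergence is an objective for variational inference with singular approximating distributions. It was derived as the limit of renormalised KL divergences under vanishing Gaussian noise, for distributions on countable sets and affine subspaces. We determine exactly when this limit holds among distributions with a Hausdorff density of finite entropy, allowing arbitrary Borel supports of mixed and fractional dimension. It holds for a distribution and all its conditionals if and only if the logarithmic density ratios of small balls tend to zero in mean. This forces integer dimension and a weak form of flatness, but it neither implies nor follows from rectifiability. Under a one-sided integrability condition, QKL is always an asymptotic upper bound. In fractional dimension it exceeds the renormalised divergence by an amount bounded below independently of the ambient dimension.

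## 1. Introduction

Hron et al. (2018) introduced QKL to repair the variational interpretation of dropout, in which the approximation Q is singular with respect to the target P. Their Theorems 4 and 5 show that after smoothing Q by Gaussian noise and subtracting a diverging constant, the KL divergence tends to $\mathbb E_Q\log(q/p)$. The support of Q must be a bounded set of rational points or an affine subspace. In the second case $q$ must also be bounded and continuous, with a finite second moment.

The expression $\mathbb E_Q\log(q/p)$ makes sense on far more general sets, once $q$ is read as a density with respect to Hausdorff measure. This raises two questions:

(a) for which Q is it the limit of the smoothed objectives?

(b) how is it related to them when it is not?

Our first contribution, Theorem 1, answers (b) with a sharp inequality and a dimension-free gap. The second, Theorem 2, answers (a) with a necessary and sufficient condition. Neither assumes that the support has tangent planes or a parametrisation. Section 3.1 recovers the earlier convolutional limits under weaker hypotheses, Section 3.2 compares the condition with rectifiability, and Section 4 treats discretisation.

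## 2. Background

Let $B(x,r)$ be the closed ball in $\mathbb R^D$ and $\omega_k=\pi^{k/2}/\Gamma(1+k/2)$. Let $\mathcal H^k$ be Hausdorff measure with gauge $\omega_k(\mathrm{diam}/2)^k$, so that $\mathcal H^0$ is counting measure. Throughout, Q is a probability measure of the form
$$Q=\sum_j q\,\mathcal H^{k_j}|_{S_j},\qquad q>0,\quad \log q\in L^1(Q),$$
where the $S_j$ are countably many disjoint Borel sets, the $k_j\in[0,D]$ are real, and $\mathcal H^{k_j}(S_j)<\infty$. Put $S=\bigcup_jS_j$ and $\kappa=k_j$ on $S_j$.

Let $Z\sim Q$ and $\mathcal E\sim\mathcal N(0,\mathrm{Id})$ be independent, and let $Q_\sigma$ be the law of $Z_\sigma=Z+\sigma\mathcal E$. The target P has a Lebesgue density $p$, and we assume
$$\log p(Z)\in L^1,\qquad \log p(Z_\sigma)\to\log p(Z)\ \text{ in }L^1\text{ as }\sigma\to0.\tag{P}$$
This holds, for example, if $\log p$ is continuous, $|\log p(x)|\le C(1+|x|^a)$ and $\mathbb E|Z|^a<\infty$. Define $\mathrm{QKL}(Q\|P)=\mathbb E_Q\log(q/p)$ and
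$$\Delta(\sigma)=\mathrm{KL}(Q_\sigma\|P)-s(\sigma)-\mathrm{QKL}(Q\|P),\qquad s(\sigma)=-\tfrac{D-\mathbb E\kappa(Z)}2\log(2\pi e\sigma^2).$$
We say that *the QKL limit holds* for Q if $\Delta(\sigma)\to0$.

Renormalised entropies go back to Rényi (1959). The entropy $-\mathbb E_Q\log q$ was studied for rectifiable measures by Koliander et al. (2016), and for their mixtures by Vigneaux (2022). Charusaie et al. (2022) relate it to rate-distortion asymptotics on unions of affine subspaces. For Gaussian smoothing, Wu & Verdú (2011) show that the normalised estimation error can oscillate for self-similar laws, and Brosse & Dalalyan (2026) expand the smoothed density near manifolds with corners. To our knowledge, no necessary condition for the QKL limit was known, nor a sharp inequality for general sets.

The closest geometric results are the theorems of Marstrand (1964), Mattila (1975) and Preiss (1987). They deduce integer dimension and rectifiability from almost everywhere convergence of density ratios. Our converse starts from the convergence of an averaged quantity, and rectifiability can then fail.

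## 3. Limits of the convolutional approach

For $z\in S$, define the magnified measure and the logarithmic density ratio,
$$\nu_{z,\sigma}(A)=\frac{Q(z+\sigma A)}{q(z)\sigma^{\kappa(z)}},\qquad \ell_\sigma(z)=\log\frac{Q(B(z,\sigma))}{q(z)\,\omega_{\kappa(z)}\sigma^{\kappa(z)}}.$$
We call a family $(f_\sigma)$ *uniformly integrable* (u.i.) if $\lim_{M\to\infty}\limsup_{\sigma\to0}\mathbb E(|f_\sigma|-M)^+=0$. Functions of $z$ are integrated against Q.

**Theorem 1.** *There is an absolute constant $c>0$ such that, whenever $(\ell_\sigma^+)$ is u.i.,*
$$\limsup_{\sigma\to0}\{\mathrm{KL}(Q_\sigma\|P)-s(\sigma)\}\le\mathrm{QKL}(Q\|P)-c\,\mathbb E_Q\frac{\operatorname{dist}(\kappa,\mathbb Z)^2}{(1+\kappa)^4}.$$

If $\kappa\equiv k$ and $\mathcal H^k(S\cap B(x,r))\le Cr^k$ for all $x$ and $r\le1$, the hypothesis holds for every $q$. Indeed, Fubini's theorem gives
$$\mathbb E_Q e^{\ell_\sigma}=\int\frac{\mathcal H^k(S\cap B(x,\sigma))}{\omega_k\sigma^k}\,Q(dx)\le \frac C{\omega_k}.\tag1$$

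To describe the case of equality, let $\mathcal F_k$ be the set of measures $\mathcal H^k|_V$ with $V$ a $k$-dimensional linear subspace. Metrise vague convergence by $d(\nu,\nu')=\sum_i2^{-i}\min\{1,|\nu(f_i)-\nu'(f_i)|\}$, for suitable $f_i\in C_c(\mathbb R^D)$. Call Q *flat in probability* if $\kappa(Z)$ is almost surely an integer and $d(\nu_{Z,\sigma},\mathcal F_{\kappa(Z)})\to0$ in probability. The approximating plane may change with $\sigma$.

**Theorem 2.** *The following are equivalent:*

*(a) the QKL limit holds for $Q(\cdot\mid A)$, for every Borel set $A$ with $Q(A)>0$;*

*(b) the QKL limit holds for Q, and $(\ell_\sigma^+)$ is u.i.;*

*(c) $\ell_\sigma\to0$ in $L^1(Q)$;*

*(d) Q is flat in probability, and $(\ell_\sigma)$ is u.i.*

The proofs are in the appendix. They split $S$ into pieces on which no ball has more Hausdorff measure than a flat disc of the same radius. On each piece, the entropy error is minus an average of non-negative deficits of posterior distributions. If two successive posteriors have small deficit, the rescaled covariance of the first is nearly a projection of rank nearly $k$. This yields both the gap and the flatness.

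### 3.1. Implications for singular approximating families

A set is *$k$-rectifiable* if countably many Lipschitz images of $\mathbb R^k$ cover it up to an $\mathcal H^k$-null set.

**Corollary 3.** *Suppose $S$ is a finite disjoint union of Borel sets $T$, on each of which $\kappa$ is a constant $k=k(T)$. Suppose each $T$ is either countable, or $k$-rectifiable with*
$$T\cap B(x,R)\text{ covered by at most }C(R/r)^k\text{ balls of radius }r,\quad x\in\mathbb R^D,\ 0<r\le R\le1.\tag2$$
*Then the QKL limit holds.*

This covers finite unions of affine subspaces, Lipschitz graphs and compact $C^1$ manifolds, which may intersect and differ in dimension. Combined Bernoulli and Gaussian dropout is one example.

It also contains the convolutional limits of Hron et al. (2018) whenever QKL is finite. Their hypotheses give (P) along $\sigma=n^{-1/2}$, and the proof of the corollary applies along any sequence on which (P) holds. Continuity and boundedness of $q$, the second moment condition, and rationality and boundedness of a countable support are all unnecessary.

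### 3.2. Rectifiability is neither necessary nor sufficient

In both examples P is the standard Gaussian on $\mathbb R^2$, and $Q=\mathcal H^1|_S$ for a bounded Borel set $S$ of length one.

**Proposition 4.** *There is such an $S$, with no rectifiable subset of positive length, for which the QKL limit holds.*

**Proposition 5.** *There is such an $S$, consisting of countably many segments, for which $\limsup_{\sigma\to0}\Delta(\sigma)=+\infty$.*

The first set looks flat around most points at each small scale, although almost every point meets infinitely many exceptional scales. The second shows that the integrability hypothesis cannot be dropped from Theorem 1.

## 4. Limits of the discretisation approach

Hron et al. (2018) obtain QKL by discretisation for countable supports, and note that in positive dimension the normalisation depends on the orientation of the support. Randomising the grid removes this dependence on the whole class identified in Theorem 2.

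Shift the unit cubic grid uniformly, rotate it by a Haar rotation, and scale it by $\sigma$, independently of $Z$. Let $\Lambda_\sigma(z)$ be the cell containing $z$, and let $Q^\sigma,P^\sigma$ be the induced laws on cells. The law of $\Lambda=(\Lambda_\sigma(z)-z)/\sigma$ is rotation invariant and does not depend on $z$ or $\sigma$. Hence $a_k=\mathbb E\log\mathcal H^k(V\cap\Lambda)$ is the same for all $k$-dimensional subspaces $V$.

**Proposition 6.** *Suppose the conditions of Theorem 2 hold and $\log(\sigma^{-D}P(\Lambda_\sigma(Z)))\to\log p(Z)$ in $L^1$. Then*
$$\mathbb E\,\mathrm{KL}(Q^\sigma\|P^\sigma)+(D-\mathbb E_Q\kappa)\log\sigma-\mathbb E_Qa_\kappa\to\mathrm{QKL}(Q\|P).$$

## 5. Conclusion

The QKL limit holds for a distribution and its conditionals precisely when the logarithmic density ratios vanish in mean. On this class, smoothing and randomised discretisation lead to the same objective. Outside it, QKL remains an asymptotic upper bound under one-sided uniform integrability, and the bound is strict in fractional dimension. We do not know whether the exponents in Theorem 1 are optimal.

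# Appendix

## A. Proofs for Section 3

We first collect notation and four facts.

*Growth.* Let $\mathcal M_k$ be the vaguely compact set of measures $\nu$ with $\nu(B(y,r))\le\omega_kr^k$ for all $y$ and $r>0$. Define
$$\theta^\nu_t(y)=\Big(\frac t{2\pi}\Big)^{k/2}\int e^{-t|x-y|^2/2}\nu(dx)=\Big(\frac t{2\pi}\Big)^{k/2}\int_0^\infty\nu(B(y,r))\,tre^{-tr^2/2}dr.$$
These are the Gaussian areas of Colding & Minicozzi (2012). On $\mathcal M_k$, $\theta$ is at most one and is jointly continuous in $(\nu,t,y)$. If $\nu\in\mathcal M_k$ is carried by a $k$-dimensional subspace $V$, differentiation of measures gives $\nu\le\mathcal H^k|_V$. For such $\nu$,
$$\theta_t^\nu(y)=1\text{ for some }t,y\quad\Longrightarrow\quad\nu=\mathcal H^k|_V.\tag3$$

*Decomposition.* Up to a null set, a Borel set of finite $\mathcal H^k$ measure is a countable disjoint union of Borel sets $T$ for which $\mathcal H^k|_T$ is bounded by the Hausdorff content $\mathcal H^k_\infty$ (Delaware, 2003; Detaille & Ponce, 2020). For $k=0$, take singletons. We may therefore assume that each $S_j$ is bounded, that $Q(S_j)>0$, and that $\mu_j:=\mathcal H^{k_j}|_{S_j}\in\mathcal M_{k_j}$. Lebesgue–Besicovitch differentiation with respect to $\mu_j$ gives
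$$|Q-q(z)\mu_j|(B(z,r))=o(r^{k_j})\quad\text{for Q-a.e. }z\in S_j.\tag4$$
Write $\mu_{z,\sigma}(A)=\sigma^{-k}\mu(z+\sigma A)$, an operation which preserves $\mathcal M_k$. At points satisfying (4), we have $d(\nu_{z,\sigma},(\mu_j)_{z,\sigma})\to0$, and $Q(B(z,r))\le C(z)r^{k_j}$ for all $r>0$.

*Covering.* For a finite measure $\lambda$ and a Borel set $T$ of diameter at most $r$,
$$\int_T\frac{\lambda(dz)}{\lambda(B(z,r))}\le1,\qquad\text{and hence}\qquad\int_{B(x,r)}\frac{\lambda(dz)}{\lambda(B(z,r))}\le C_D.\tag5$$

*The entropy error.* With $k=\kappa(z)$, put
$$w_\sigma(z)=\mathbb E\log\theta_1^{\nu_{z,\sigma}}(\mathcal E)+\tfrac{D-k}2,\qquad F_Q(\sigma)=\mathbb E_Qw_\sigma.$$
If $q_\sigma$ is the (bounded) density of $Q_\sigma$, substitution gives $F_Q(\sigma)=\mathbb E\log q_\sigma(Z_\sigma)-s(\sigma)-\mathbb E_Q\log q$. By (P),
$$\Delta(\sigma)=F_Q(\sigma)+o(1).\tag6$$
Since KL is non-negative, (P) also shows that $w_\sigma\in L^1(Q)$ for small $\sigma$.

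The theorems follow from Proposition 7 and Lemmas 9 and 10, which are proved below.

*Proof of Theorem 1.* By Lemma 9(i), $(w_\sigma^+)$ is u.i. Thus $\eta_J:=\limsup_{\sigma\to0}\sum_{j>J}\int_{S_j}w^+_\sigma\,dQ$ tends to zero as $J\to\infty$. Writing $F_j=F_{Q(\cdot|S_j)}$, Lemma 9(ii) gives
$$F_Q(\sigma)\le\sum_{j\le J}Q(S_j)F_j(\sigma)+\eta_J+o(1).\tag7$$
Apply Proposition 7 to each $F_j$, use (6), and let $J\to\infty$. ∎

*Proof of Theorem 2.* Conditioning preserves the standing assumptions. By (6) and Lemma 9(ii), statement (a) therefore says that $\int_Aw_\sigma\,dQ\to0$ for every Borel set $A$.

(a)⇒(b). A sequence in $L^1(Q)$ whose integrals over each measurable set have a finite limit is uniformly integrable (Vitali–Hahn–Saks; Bogachev, 2007, Theorem 4.5.6). Applying this along every sequence $\sigma_n\to0$ shows that $(w_\sigma)$ is u.i. By Lemma 9(i), so is $(\ell_\sigma)$.

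(b)⇒(c). Every $F_j$ is non-positive and $F_Q\to0$. Hence (7) gives $\liminf Q(S_j)F_j(\sigma)\ge-\eta_J$ for all $J\ge j$, so $F_j\to0$. By Proposition 7 and (4), Q is flat in probability. By Lemma 9(iii), $w_\sigma$ and $\ell_\sigma$ tend to zero in probability. As $(w_\sigma^+)$ is u.i.,
$$\mathbb E_Q|w_\sigma|=2\mathbb E_Qw_\sigma^+-F_Q(\sigma)\to0.$$
Lemma 9(i) now shows that $(\ell_\sigma)$ is u.i., and (c) follows.

(c)⇒(d). Only flatness needs proof. Enumerate the positive rationals as $(t_i)$, and set $g_\sigma=\sum_i2^{-i}\min\{1,|\ell_{t_i\sigma}|\}$. Then $\mathbb E_Qg_\sigma\to0$. By (5) and Fubini's theorem, the Q-average of $g_\sigma$ over $B(Z,R\sigma)$ has expectation at most $C_D\mathbb E_Qg_\sigma$.

Given $\sigma_n\to0$, pass to a subsequence along which, for almost every $z$, both $g_{\sigma_n}(z)$ and these averages, for all $R\in\mathbb N$, tend to zero. Fix such a $z\in S_j$ satisfying (4), and put $k=k_j$. The sequence $\nu_{z,\sigma_n}$ is relatively compact. Let $\nu\in\mathcal M_k$ be its limit along any further subsequence.

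Let $x\in\operatorname{supp}\nu$, $R>|x|+1$ and $\eta>0$. Each small ball around $x$ carries a proportion of $\nu_{z,\sigma_n}(B(0,R))$ that is eventually bounded away from zero. Within $B(z,R\sigma_n)$, a vanishing proportion of the Q-mass lies outside $S_j$, or in $\{|q-q(z)|>\eta\}$, or in $\{g_{\sigma_n}>\eta\}$. For the first two sets this follows from (4). A diagonal choice therefore gives $x_n\in S_j$ with
$$(x_n-z)/\sigma_n\to x,\qquad q(x_n)\to q(z),\qquad g_{\sigma_n}(x_n)\to0.$$
It follows that $\nu(B(x,r))\ge\omega_kt^k$ for every rational $0<t<r$, and so $\nu(B(x,r))=\omega_kr^k$. The choice $x_n=z$ gives the same conclusion at $x=0$. By Lemma 10, $k$ is an integer and $\nu\in\mathcal F_k$. Thus $d(\nu_{z,\sigma_n},\mathcal F_k)\to0$ almost everywhere along the subsequence, which proves flatness in probability.

(d)⇒(a). Lemma 9(i) and (iii) give $w_\sigma\to0$ in $L^1(Q)$. ∎

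### A.1. A single piece

Fix $j$, and write $\mu=\mu_j$, $k=k_j$, $K=1+k$ and $\theta=\theta^\mu$. For a probability measure $\rho\ll\mu$ with mean $m$ and covariance $\Sigma$, define
$$h(\rho)=-\int\log\frac{d\rho}{d\mu}\,d\rho,\qquad\Phi_t(\rho)=\frac k2\log\frac{2\pi}t+\frac t2\operatorname{tr}\Sigma-h(\rho).$$
Let $G_{m,t}$ be the probability measure proportional to $e^{-t|x-m|^2/2}\mu(dx)$. Then
$$\Phi_t(\rho)=\mathrm{KL}(\rho\|G_{m,t})+\log\frac1{\theta_t(m)},\tag8$$
and both terms are non-negative. This is the usual Shannon lower bound argument under volume growth (cf. Kawabata & Dembo, 1994).

We also use the I-MMSE formula (Guo et al., 2005). If $X$ is square integrable, $I(t)$ is its mutual information with $\sqrt tX+\mathcal E$, and $M(t)$ is the corresponding minimum mean squared error, then $I(t)=\frac12\int_0^tM$. The function $M$ is non-increasing. Following a covariance through successive Gaussian observations is an idea from stochastic localisation (Eldan, 2013).

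**Proposition 7.** *Let $Q=q\mu$ with $\log q\in L^1(Q)$. For every $\sigma>0$,*
$$F_Q(\sigma)\le-c\operatorname{dist}(k,\mathbb Z)^2/K^4.$$
*If $F_Q(\sigma)\to0$, then $k$ is an integer and $d(\mu_{Z,\sigma},\mathcal F_k)\to0$ in probability.*

*Proof.* Let $\rho_t$ be the posterior of $Z$ given $\sqrt tZ+\mathcal E$, and put $\varphi(t)=\mathbb E\Phi_t(\rho_t)\ge0$. We have $\mathbb Eh(\rho_t)=h(Q)-I(t)$ and
$$f(t):=F_Q(t^{-1/2})=h(Q)-I(t)-\tfrac k2\log(2\pi e/t).$$
Hence $(tf)'=f-tM/2+k/2=-\varphi$, while $tf(t)\to0$ as $t\to0$. Therefore
$$-F_Q(\sigma)=\sigma^2\int_0^{\sigma^{-2}}\varphi(t)\,dt.\tag9$$

Let $\varepsilon\le\varepsilon_0$ and $\alpha=\sqrt\varepsilon/K$ be as in Lemma 8, and let $\Psi_t$ be the left side of (10) at $\rho=\rho_t$. Independent Gaussian observations of precisions $t$ and $\alpha t$ are equivalent to one of precision $(1+\alpha)t$. Thus $\mathbb E\Psi_t=\varphi(t)+\varphi((1+\alpha)t)$. Averaging over $t$ and using (9), we find
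$$t\in[\sigma^{-2}/4,\ \sigma^{-2}/2]\quad\text{with}\quad\mathbb E\Psi_t\le-8F_Q(\sigma).$$
If $\varepsilon>-8F_Q(\sigma)$, then $\Psi_t\le\varepsilon$ with positive probability, and Lemma 8 gives $\operatorname{dist}(k,\mathbb Z)\le CK^2\sqrt\varepsilon$. Consequently
$$-8F_Q(\sigma)\ge\min\{\varepsilon_0,\ \operatorname{dist}(k,\mathbb Z)^2/(C^2K^4)\},$$
which proves the first claim.

Now suppose $F_Q(\sigma)\to0$, so that $k$ is an integer. Take $\varepsilon=\max\{\sigma,|F_Q(\sigma)|^{1/2}\}$ and choose $t$ as above. Let $m$ be the mean of $\rho_t$, and let $\Pi$ be its projection from Lemma 8. Conditionally on the observation, $Z$ has law $\rho_t$. By Lemma 8 and Markov's inequality, the event
$$\Psi_t\le\varepsilon,\qquad|Z-m|\le R\sigma,\qquad|(\mathrm{Id}-\Pi)(Z-m)|\le\varepsilon^{1/8}\sigma$$
has probability at least $1-4k/R^2-o(1)$. It suffices to show that, for fixed $R$, $d(\mu_{Z,\sigma},\mathcal F_k)\to0$ uniformly on these events.

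Take any sequence $\sigma\to0$ and any outcomes in the corresponding events. Along a subsequence,
$$\mu_{Z,\sigma}\to\nu\in\mathcal M_k,\qquad t\sigma^2\to\tau>0,\qquad(m-Z)/\sigma\to y,$$
and $\Pi$ converges to the projection onto a $k$-dimensional subspace $V$ containing $y$. By (8), $\theta_t(m)\ge e^{-\varepsilon}$, so $\theta^\nu_\tau(y)=1$.

Rescale by $x\mapsto(x-Z)/\sigma$. By Lemma 8, the image of $\rho_t$ gives vanishing mass to every compact set disjoint from $V$. By (8) and Pinsker's inequality, so does the image of $G_{m,t}$. The latter converges vaguely to a measure with positive density with respect to $\nu$. Hence $\nu$ is carried by $V$, and (3) gives $\nu\in\mathcal F_k$. ∎

### A.2. Auxiliary lemmas

**Lemma 8.** *In the setting of Section A.1, let $0<\varepsilon\le\varepsilon_0:=1/256$ and $\alpha=\sqrt\varepsilon/K$. Let $X\sim\rho\ll\mu$ have covariance $\Sigma$, and let $\rho^U$ be its posterior given $U=\sqrt{\alpha t}X+\mathcal E$. Suppose*
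$$\Phi_t(\rho)+\mathbb E\,\Phi_{(1+\alpha)t}(\rho^U)\le\varepsilon.\tag{10}$$
*Then the spectral projection $\Pi$ of $t\Sigma$ for $(1/2,\infty)$ satisfies*
$$\|t\Sigma-\Pi\|_1+|\operatorname{rank}\Pi-k|\le CK^2\sqrt\varepsilon,$$
*where $\|\cdot\|_1$ is the trace norm and $C$ is absolute.*

*Proof.* Replacing $\mu$ by $\mu_{m,t^{-1/2}}\in\mathcal M_k$ and $X$ by $\sqrt t(X-m)$, we may assume $t=1$ and $m=0$. Write $G=G_{0,1}$, and let $\lambda_i$ be the eigenvalues of $\Sigma$. All constants below are absolute.

*Step 1: the trace.* For $0<a\le1/2$,
$$0\le2\Phi_{1\pm a}(\rho)=2\Phi_1(\rho)-k\log(1\pm a)\pm a\operatorname{tr}\Sigma\le2\varepsilon\pm a(\operatorname{tr}\Sigma-k)+ka^2.$$
Taking $a=\sqrt{\varepsilon/K}$ gives
$$|\operatorname{tr}\Sigma-k|\le3\sqrt{K\varepsilon}.\tag{11}$$

*Step 2: the largest eigenvalue.* For every $v\in\mathbb R^D$,
$$\int e^{\langle v,x\rangle}dG=e^{|v|^2/2}\,\frac{\theta_1(v)}{\theta_1(0)}\le\frac{e^{|v|^2/2}}{\theta_1(0)}.$$
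Average over $v\sim\mathcal N(0,auu^{\mathsf T})$, where $|u|=1$ and $a<1$. This gives $\int e^{a\langle u,x\rangle^2/2}dG\le(1-a)^{-1/2}/\theta_1(0)$. The inequality $\int g\,d\rho\le\mathrm{KL}(\rho\|G)+\log\int e^gdG$ and (8) then give $a\,u^{\mathsf T}\Sigma u\le2\varepsilon-\log(1-a)$. With $a=\sqrt\varepsilon$,
$$\max_i\lambda_i\le1+3\sqrt\varepsilon.\tag{12}$$
In particular, $\operatorname{tr}\Sigma\le2K$ and $\operatorname{tr}\Sigma^2\le4K$.

*Step 3: an upper bound on the estimation error.* Let $I$ and $M$ refer to $X$. Since $\mathbb Eh(\rho^U)=h(\rho)-I(\alpha)$,
$$\varepsilon\ge\mathbb E\Phi_{1+\alpha}(\rho^U)-\Phi_1(\rho)=-\tfrac k2\log(1+\alpha)+\tfrac{1+\alpha}2M(\alpha)-\tfrac12\operatorname{tr}\Sigma+I(\alpha).$$
As $I(\alpha)\ge\alpha M(\alpha)/2$, we obtain $(1+2\alpha)M(\alpha)\le\operatorname{tr}\Sigma+k\alpha+2\varepsilon$. Using (11) and $\frac{1+\alpha}{1+2\alpha}\le1-\alpha+2\alpha^2$,
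$$M(\alpha)\le(1-\alpha)\operatorname{tr}\Sigma+9\varepsilon.\tag{13}$$

*Step 4: truncation.* Put $b=1/(8K)$, $r=d\rho/dG$ and $A=\{\log r\le2+b|x|^2\}$. The function $r\log r-r+1$ is non-negative, has $G$-integral at most $\varepsilon$, and is at least $r(1+b|x|^2)$ outside $A$. Hence
$$\int_{A^c}(1+b|x|^2)\,d\rho\le\varepsilon.$$
On $A$ we have
$$\int_Ae^{b|x|^2}d\rho\le e^2\int e^{2b|x|^2}dG=e^2(1-4b)^{-k/2}\,\frac{\theta_{1-4b}(0)}{\theta_1(0)}\le C.$$
Let $\rho'=\rho(\cdot\mid A)$ have mean $m'$, covariance $\Sigma'$ and estimation error $M'$. Since $\rho$ is centred and $|x|\le(1+b|x|^2)/(2\sqrt b)$,
$$|m'|\le3\sqrt K\,\varepsilon,\qquad\Sigma'\preceq\Sigma/(1-\varepsilon),\qquad\rho(A)\operatorname{tr}\Sigma'\ge\operatorname{tr}\Sigma-CK\varepsilon.\tag{14}$$
Let $X_1,X_2$ be independent samples of $\rho'$ with $m'$ subtracted, and put $T=\langle X_1,X_2\rangle$. Then $\mathbb ET=0$, $\mathbb ET^2=\operatorname{tr}\Sigma'^2$ and $\mathbb Ee^{b|T|}\le(\mathbb Ee^{b|X_1|^2/2})^2\le C$. As $\alpha\le b/2$, it follows that $\mathbb E|T|^3e^{\alpha|T|}\le CK^3$.

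*Step 5: a lower bound on the estimation error.* Let $L(x,u)=\exp(\sqrt\alpha\langle x,u\rangle-\alpha|x|^2/2)$, and let $\gamma$ be the standard Gaussian measure. Jensen's inequality gives $\mathbb EL(X_1,u)\ge e^{-\alpha\operatorname{tr}\Sigma'/2}$. Also, $\int L(x,u)L(x',u)\,\gamma(du)=e^{\alpha\langle x,x'\rangle}$. The variance of the posterior mean of $X_1$ therefore satisfies
$$\begin{aligned}\operatorname{tr}\Sigma'-M'(\alpha)&=\int\frac{|\mathbb EX_1L(X_1,u)|^2}{\mathbb EL(X_1,u)}\,\gamma(du)\le e^{\alpha\operatorname{tr}\Sigma'/2}\,\mathbb E\,Te^{\alpha T}\\&\le(1+C\sqrt\varepsilon)(\alpha\operatorname{tr}\Sigma'^2+C\alpha^2K^3)\le\alpha\operatorname{tr}\Sigma^2+CK\varepsilon.\end{aligned}$$
The last step uses (14), $\alpha\operatorname{tr}\Sigma^2\le4\sqrt\varepsilon$ and $\alpha^2K^3=K\varepsilon$. Restricting the squared error of the optimal estimator to $\{X\in A\}$ shows that $M(\alpha)\ge\rho(A)M'(\alpha)$. By (14),
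$$M(\alpha)\ge\operatorname{tr}\Sigma-\alpha\operatorname{tr}\Sigma^2-CK\varepsilon.$$

Comparing with (13) gives $\sum_i\lambda_i(1-\lambda_i)\le CK^2\sqrt\varepsilon$. By (12), the negative summands have total size at most $6K\sqrt\varepsilon$. Thus
$$\|\Sigma-\Pi\|_1=\sum_i\min\{\lambda_i,|1-\lambda_i|\}\le2\sum_i\lambda_i|1-\lambda_i|\le CK^2\sqrt\varepsilon.$$
The bound on the rank follows from (11). ∎

**Lemma 9.** *(i) $\|w_\sigma-\ell_\sigma\|_{L^2(Q)}\le C_D$ for all $\sigma>0$.*

*(ii) If $Q(A)>0$, then $Q(A)F_{Q(\cdot|A)}(\sigma)=\int_Aw_\sigma\,dQ+o(1)$.*

*(iii) If Q is flat in probability, then $w_\sigma$ and $\ell_\sigma$ tend to zero in probability.*

*Proof.* (i) Put
$$W=\log\frac{\int e^{-|x-Z_\sigma|^2/(2\sigma^2)}Q(dx)}{Q(B(Z,\sigma))}.$$
Then $w_\sigma(Z)-\ell_\sigma(Z)$ differs from $\mathbb E[W\mid Z]$ by a bounded function of $\kappa(Z)$. Restricting the integral to $B(Z,\sigma)$ gives $W\ge-(1+|\mathcal E|)^2/2$. Summing (5) over a grid of cubes of diameter $\sigma$ gives
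$$\mathbb Ee^W=2^{-D/2}\iint e^{-|x-z|^2/(4\sigma^2)}\frac{Q(dz)}{Q(B(z,\sigma))}\,Q(dx)\le C_D.$$
Hence $\mathbb EW^2\le C_D$.

(ii) Let $\pi_\sigma=\mathbb P(Z\in A\mid Z_\sigma)$. By the definition of $w_\sigma$, the error term equals $\mathbb E[1_A(Z)\log\pi_\sigma]=\mathbb E[\pi_\sigma\log\pi_\sigma]$. For bounded continuous $g$,
$$\|\pi_\sigma-1_A(Z)\|_2\le\|g(Z_\sigma)-1_A(Z)\|_2\to\|g-1_A\|_{L^2(Q)}.$$
The right side can be made arbitrarily small. So $\pi_\sigma\to1_A(Z)$ in $L^2$, and bounded convergence applies.

(iii) Suppose $z$ satisfies (4) and $\nu_{z,\sigma_n}\to\mathcal H^k|_V$. The unit sphere is null for the limit, so $\ell_{\sigma_n}(z)\to0$. The bound $\nu_{z,\sigma_n}(B(0,R))\le C(z)R^k$ gives
$$\theta_1^{\nu_{z,\sigma_n}}(y)\to e^{-\operatorname{dist}(y,V)^2/2}.$$
The same bound and the convergence of the mass of $B(0,1)$ give $|\log\theta_1^{\nu_{z,\sigma_n}}(y)|\le C(1+|y|^2)$ for large $n$. Since $\mathbb E\operatorname{dist}(\mathcal E,V)^2=D-k$, dominated convergence yields $w_{\sigma_n}(z)\to0$. The claim follows by passing to almost surely convergent subsequences and using the compactness of $\mathcal F_k$. ∎

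The next lemma is a simple case of the large-scale moment expansion of Preiss (1987).

**Lemma 10.** *Let $\nu\in\mathcal M_k$ with $0\in\operatorname{supp}\nu$. If $\nu(B(x,r))=\omega_kr^k$ for all $x\in\operatorname{supp}\nu$ and $r>0$, then $k$ is an integer and $\nu\in\mathcal F_k$.*

*Proof.* We have $\theta_t^\nu=1$ on the support. Let $X$ have law proportional to $e^{-t|x|^2/2}\nu(dx)$, and put $\xi=\sqrt tX$. For every $t$, the law of $|\xi|^2$ is $\chi^2_k$, and
$$\mathbb Ee^{\langle v,\xi\rangle}=e^{|v|^2/2}\theta_t^\nu(v/\sqrt t)\le e^{|v|^2/2}.$$
So $\xi$ is centred, with covariance $\Sigma_t\preceq\mathrm{Id}$ of trace $k$.

For $x\in\operatorname{supp}\nu$, equality holds at $v=\sqrt tx$. Expanding as $t\to0$ gives $x^{\mathsf T}(\mathrm{Id}-\Sigma_t)x=O(\sqrt t)$. If $\Sigma$ is a limit point of $\Sigma_t$, then $\nu$ is carried by $V=\ker(\mathrm{Id}-\Sigma)$, and $\dim V\le\operatorname{tr}\Sigma=k$. If $\dim V<k$, covering $V\cap B(0,1)$ by small balls would give $\nu(B(0,1))=0$, which is false. Thus $\dim V=k$, and (3) applies. ∎

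### A.3. Examples

We use the density theorem for rectifiable sets (Mattila, 1995, Theorem 16.2). If $T$ is Borel and $k$-rectifiable with $\mathcal H^k(T)<\infty$, then $\mathcal H^k(T\cap B(z,r))/(\omega_kr^k)\to1$ for $\mathcal H^k$-almost every $z\in T$.

*Proof of Corollary 3.* Refine the $S_j$ so that each lies in one of the sets $T$. The density theorem and (4) give $\ell_\sigma\to0$ almost everywhere. By Theorem 2, it remains to check uniform integrability on each $T$. If $T$ is countable, then $0\le\ell_\sigma\le-\log q$ there.

Otherwise, write
$$\ell_\sigma(z)=\log\frac{Q(B(z,\sigma))}{Q(T\cap B(z,\sigma))}+\log\frac{Q(T\cap B(z,\sigma))}{q(z)\omega_k\sigma^k}.$$
The exponential of each term has bounded Q-integral over $T$. For the first, use Fubini's theorem and (5) with $\lambda=Q|_T$. For the second, use the calculation (1), since (2) implies $\mathcal H^k(T\cap B(x,R))\le C\omega_kR^k$ for $R\le1$. Thus $(\ell_\sigma^+)$ is u.i. on $T$.

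For the negative part, let $v(z)=Q(B(z,1))$. By Lemma 9(i), $\ell_\sigma\in L^1(Q)$ for some $\sigma\le1$, and so $\log v\in L^1(Q)$. Partition $\mathbb R^D$ into cubes $J$ of diameter one. By (2) and (5),
$$\int_Te^{-\ell_\sigma}\frac vq\,dQ\le\omega_k\sigma^k\sum_J\sup_Jv\int_{T\cap J}\frac{Q(dz)}{Q(B(z,\sigma))}\le C\sum_J\sup_Jv\le C'.$$
As $\log(q/v)$ is integrable, $(\ell_\sigma^-)$ is u.i. on $T$. ∎

*Proof of Proposition 4.* For $n\ge2$, let $d_n(x)=\lfloor n!x\rfloor\bmod n$. Under Lebesgue measure on $[0,1)$ these digits are independent, and $d_n$ is uniform on $\{0,\dots,n-1\}$. Put
$$g=\sum_{n\ge2}g_n,\qquad g_n=1_{\{d_n=0\}}/n!.$$
Let $S$ be the graph of $g$ over $[0,1)$, and let Q be the image of Lebesgue measure on it.

Since $\sum_{i>n}1/i!\le1/(n\cdot n!)$, the graph is covered by $n!$ rectangles of width $1/n!$ and height $1/(n\cdot n!)$. Hence $\mathcal H^1(S)\le1$. Projection onto the first axis gives $\mathcal H^1|_S\ge Q$, so $Q=\mathcal H^1|_S$. It also gives $\ell_\sigma\le0$.

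If $1/(n+1)!\le\sigma<1/n!$, the same rectangles provide a cover of $S$ by $C/\sigma$ sets of diameter at most $\sigma$. By (5), $\mathbb E_Qe^{-\ell_\sigma}\le C$, so $(\ell_\sigma)$ is u.i.

In each unit interval, $g_n$ has $2(n-1)!$ jumps and is non-zero on a set of measure $1/n$. Therefore
$$\int_0^1\min\Big\{1,\frac{|g(x+h)-g(x)|}{|h|}\Big\}dx\le\sum_{n\ge2}\frac2n\min\Big\{n!|h|,\frac1{n!|h|}\Big\}.$$
The minima on the right sum to at most 4, and each tends to zero with $h$. As $2/n\to0$, the right side tends to zero. By dominated convergence,
$$\mathbb E_Qe^{\ell_\sigma}=\frac12\int_{-1}^1\operatorname{Leb}\big\{x:\ x,x+\sigma t\in[0,1),\ |g(x+\sigma t)-g(x)|\le\sigma\sqrt{1-t^2}\big\}\,dt\to1.$$
Thus $\ell_\sigma\to0$ in probability, hence in $L^1$, and Theorem 2 gives the QKL limit.

By the second Borel–Cantelli lemma, almost every $x$ has $d_n(x)=0$ for infinitely many $n\ge3$. For such an $n$, put $a=1/n!$. Every $x'\in(x+1.9a,x+2a)$ has the same earlier digits as $x$, and $d_n(x')\ne0$. So $g(x)-g(x')\ge2a/3$. Since $1.9^2+(2/3)^2>4$,
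$$Q\big(B((x,g(x)),2a)\big)\le3.9a.$$
The lower density of $S$ is thus at most $39/40$ almost everywhere. By the density theorem, $S$ has no rectifiable subset of positive length. ∎

*Proof of Proposition 5.* For $j\ge1$, put $r_j=e^{-4^j}$. Inside $B((2^{-j},0),r_j/2)$, place finitely many disjoint segments with lengths in $[r_j/4,r_j/2]$ and total length $2^{-j}$. Call their union $T_j$, and let $S=\bigcup_jT_j$.

Take $\sigma=r_j$. On $T_i$ with $i<j$, we have $Q(B(z,\sigma))\ge\sigma$, so $\ell_\sigma\ge-\log2$. On $T_i$ with $i\ge j$, we have $Q(B(z,\sigma))\ge2^{-i}$, so $\ell_\sigma\ge4^j-(i+1)\log2$. Hence $\mathbb E_Q\ell_{r_j}\ge2^j-C$. Lemma 9(i) and (6) give $\Delta(r_j)\to\infty$. ∎

## B. Proofs for Section 4

*Proof of Proposition 6.* Each $a_k$ is finite, because $\Lambda$ has bounded diameter and contains a ball about the origin whose radius has integrable logarithm.

Let $\Lambda=(\Lambda_\sigma(Z)-Z)/\sigma$, which is independent of $Z$, and put $N_\sigma=\log\nu_{Z,\sigma}(\Lambda)$. By the assumption on P,
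$$\mathbb E\,\mathrm{KL}(Q^\sigma\|P^\sigma)=\mathbb EN_\sigma-(D-\mathbb E_Q\kappa)\log\sigma+\mathrm{QKL}(Q\|P)+o(1).$$
It remains to show that $\mathbb EN_\sigma\to\mathbb E_Qa_\kappa$.

For each fixed grid, (5) bounds the expectation of $Q(\Lambda_\sigma(Z))/Q(B(Z,\sigma))$ by $C_D$. The expectation of its reciprocal is at most the sum of the Q-masses of the $\sigma$-neighbourhoods of the cells, which is also at most $C_D$. Hence $N_\sigma-\ell_\sigma(Z)$ is bounded in $L^2$, and $(N_\sigma)$ is u.i.

If $\nu_n\to\mathcal H^k|_V$ vaguely, then $\nu_n(\Lambda)\to\mathcal H^k(V\cap\Lambda)$ almost surely. This is because almost surely no face hyperplane of $\Lambda$ contains the origin, so that $V\cap\partial\Lambda$ is $\mathcal H^k$-null. The law of the limit does not depend on $V$.

Let $\chi_M$ denote truncation at $\pm M$, and fix a subspace $V_k$ of each dimension $k$. Flatness in probability and compactness of $\mathcal F_k$ now give
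$$\mathbb E\chi_M(N_\sigma)\to\mathbb E\chi_M\big(\log\mathcal H^{\kappa(Z)}(V_{\kappa(Z)}\cap\Lambda)\big).$$
Letting $M\to\infty$ and using uniform integrability completes the proof. ∎
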